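# An Auxiliary Loss That Outperforms Adam and Hessian Imitation in Minibatch Learning of Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEHI method of Zhu et al. modifies Adam by forming its denominator from the gradient of an auxiliary loss. Its authors conjectured that the freedom to choose this loss can bring substantial gains. Such a gain is proved here for Gaussian single-index regression in dimension $d$, with a known link, the squared loss, fresh minibatches, renormalized iterates, and fixed averaging and damping parameters.

One explicit auxiliary loss recovers the hidden direction to any fixed accuracy in polylogarithmically many iterations, for every polynomial link, with batches of size at most $d$. For the Hermite link of even degree $k\ge4$, Adam needs $d/\mathrm{polylog}(d)$ iterations at every batch size up to $d^{k-2}$ and under every deterministic step-size schedule. For general links, given a positive initial overlap and a batch size between $\mathrm{polylog}(d)$ and $d/\mathrm{polylog}(d)$, the same auxiliary loss is optimal up to logarithmic factors among all auxiliary losses with polynomially growing derivative. In that range, Hessian imitation remains subject to the information-exponent barrier of stochastic gradient descent.

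## 1 Introduction

Adam [12] divides a running average of stochastic gradients by the root of a running average of their squares. The denominator is often read as an estimate of curvature, although squared gradients can estimate curvature poorly [13]. Zhu et al. [21] proposed LEHI, which keeps the numerator but builds the denominator from the gradient of an auxiliary loss $z$. They choose $z$ so that its squared derivative imitates the second derivative of the training loss. They point out that their guarantee does not improve on that of Adam, and they conjecture that the freedom in $z$ can yield substantial improvements.

This leaves three questions. Can an auxiliary loss provably outperform Adam? Which auxiliary loss is best? Is imitation of the Hessian the right way to choose it?

There is a reason to expect little from $z$ on nonconvex problems whose main difficulty is a plateau. On a plateau the gradient is buried in sampling noise, and a positive rescaling appears to multiply signal and noise alike. We show that this reasoning fails. The numerator and denominator are computed from the same batch, so their fluctuations are correlated. As a result, the mean auxiliary gradient enters the expected step, even when the mean training gradient is zero.

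### 1.1 Contributions

We answer the three questions for Gaussian single-index regression with a known link, a standard model of feature learning. The training loss is the squared loss, each iteration uses $B$ fresh samples, and the iterate is renormalized after each step. The parameters $\beta_1,\beta_2,\epsilon$ are fixed as $d\to\infty$.

Let $k$ and $k_*\le k$ be the information and generative exponents of the link, defined in §3.2. Polynomial links have $k_*\le2$, while $k$ can be arbitrarily large. Up to logarithmic factors, we prove the following.

- **One auxiliary loss works for every link.** Let $z_\eta(p,y)=\frac12(p-y)^2+\eta e^{-(p-y)^2/2}$ with $0<\eta<\beta_1$. For $\mathrm{polylog}(d)\le B\le d/\mathrm{polylog}(d)$, it recovers the hidden direction to any fixed accuracy in $d^{\max\{k_*,2\}-1}/B$ iterations. When $k_*\ge2$, we require a positive initial overlap.
- **No auxiliary loss does better.** This holds in the same range of $B$, among auxiliary losses whose derivative grows polynomially.
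- **Adam is slower.** For $B\ge\log^2d$, it needs $\min\{d^{k-1}/B,\ Bd^{k_*-1}\}$ iterations.
- **Hessian imitation does not remove the plateau.** For $B\ge\log^2d$, every auxiliary loss that ignores the label needs $d^{k-1}/B$ iterations. This includes the choice made in [21].

The lower bounds allow momentum and arbitrary deterministic step sizes, however large. For Hermite links of even degree $k\ge4$, the results separate $z_\eta$ from Adam exponentially in the number of iterations, even if Adam may use any batch size up to $d^{k-2}$.

Related work is discussed in §2. The algorithm and theorems appear in §3, the methods are compared in §4, and §5 concludes. The theorems are proved in the appendices.

## 2 Literature Review

Dependence between the numerator and denominator of Adam is a known source of bias. It underlies the counterexamples of [17], motivates the delayed denominator of AdaShift [20], and distorts the probabilities of rare tokens [11]. Sophia [15] and LEHI [21] replace the denominator by curvature estimates. High-dimensional analyses of sign descent [19] and normalized gradient descent [9] show that normalization changes the effective drift. These are the closest precedents for our mechanism. In them, the gradient is normalized by itself. The effect used here requires a second loss, and it persists for large batches.

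Ben Arous, Gheissari, and Jagannath [3] showed that online stochastic gradient descent (SGD) on single-index models has sample complexity about $d^{\max\{k,2\}-1}$. We follow their strategy of separating the overlap into a drift and a martingale. The role of the batch size for SGD is studied in [1]. Damian et al. [5] introduced the generative exponent and identified $d^{\max\{k_*/2,1\}}$ as the sample complexity for statistical-query and low-degree methods.

Gradient methods can pass the information-exponent barrier by reusing batches [2, 6, 14], changing the training loss or gradient oracle [4, 10], or alternating between layers [18]. Thus, our sample exponent is not new for unrestricted algorithms. To our knowledge, what is new is that it can be attained at large batch sizes through an auxiliary denominator alone, together with the lower bounds for Adam and Hessian imitation. The Gaussian term in $z_\eta$ is the correntropy criterion of robust regression [16]. Our proofs also use Lindeberg's replacement method. They do not use the convergence theorem of [21].

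## 3 Algorithm Development

Let $p(w,x)$ be a scalar prediction, $\ell(p,y)$ the training loss, and $z(p,y)$ the auxiliary loss. Our prediction will depend only on the direction of $w$. We therefore append a renormalization to LEHI, which leaves predictions unchanged. Squares, roots, and quotients of vectors are taken componentwise.

**Algorithm 1 (LEHI on the unit sphere).**
*Require:* a unit vector $w_1$, $0\le\beta_1<\beta_2<1$, $\epsilon>0$, a batch size $B$, and deterministic step sizes $\alpha_t>0$. Set $m_0=\tilde v_0=0$. For $t=1,2,\dots$:

1. Draw fresh samples $(x_l,y_l)$, $l\in[B]$.
2. Set $g_t=B^{-1/2}\sum_l\nabla_w\ell(p(w_t,x_l),y_l)$ and $\tilde g_t=B^{-1/2}\sum_l\nabla_wz(p(w_t,x_l),y_l)$.
3. Set $m_t=\beta_1m_{t-1}+g_t$ and $\tilde v_t=\beta_2\tilde v_{t-1}+\tilde g_t^2$.
4. Set $u_t=-m_t/\sqrt{\epsilon+\tilde v_t}$ and $w_{t+1}=(w_t+\alpha_tu_t)/\|w_t+\alpha_tu_t\|$.

The factor $B^{-1/2}$ in $\tilde g_t$ is the convention of [21]. The scale of $g_t$ and the bias correction are absorbed into $\alpha_t$.

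The choice $z=\ell$ gives Adam in the simplified form of [7, 21], and $z=\ell/\sqrt B$ gives the same method with averaged gradients. The choice $z=0$ gives SGD with momentum. For the squared loss, the Hessian-imitating choice of [21] is $z(p,y)=p$.

### 3.1 Composite Objective Function

Write $f=\mathbb E[\ell\circ p]$ and $\tilde f=\mathbb E[z\circ p]$. With memory truncated after $J$ steps, one component of $u_t$ is the following function of the recent negated gradient pairs $Y_j=(g_j,\tilde g_j)\in\mathbb R^2$, indexed by their lag $j$:

$$
\Phi(Y_0,\dots,Y_J)=\frac{\sum_{j=0}^J\beta_1^jg_j}{\sqrt V},\qquad V=\epsilon+\sum_{j=0}^J\beta_2^j\tilde g_j^2. \tag{1}
$$

For large batches these pairs are nearly Gaussian. On a plateau their means are small compared with their fluctuations. The next identity, proved in Appendix A, describes this regime for any model.

**Theorem 3.1.** *Let $Y_0,\dots,Y_J$ be independent with law $N(\bar Y,\Sigma)$, where $\Sigma_{22}>0$. The gradient of $\mathbb E\Phi$ with respect to $\bar Y$ at $\bar Y=0$ is*

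$$
D(\Sigma)=\omega\,(1,\,-\theta\lambda),\qquad \lambda=\Sigma_{12}/\Sigma_{22},
$$

*where $\omega>0$ and $0<\theta<\big(\sum_{j=0}^J\beta_1^j\big)^{-1}$.*

To first order, the method therefore follows $-(\nabla f-\theta\lambda\nabla\tilde f)$. For Adam, $\tilde f=f$, and the second term only rescales the first. For other choices of $z$, it supplies a new direction. A small term *added* to the auxiliary loss $z=\ell$ is in effect *subtracted* from the objective.

### 3.2 Canonical Problem Type

Let $\sigma:\mathbb R\to\mathbb R$ be nonconstant and locally Lipschitz, with derivative of at most polynomial growth. The data, prediction, and loss are

$$
x\sim N(0,I_d),\qquad y=\sigma(\langle w_*,x\rangle)+\zeta,\qquad p(w,x)=\sigma\Big(\frac{\langle w,x\rangle}{\|w\|}\Big),\qquad \ell(p,y)=\tfrac12(p-y)^2 .
$$

Here $\zeta\sim N(0,\varsigma^2)$ is independent noise, with $\varsigma\ge0$. The vectors $w_*$ and $w_1$ are independent and uniform on the unit sphere. We keep $\sigma,\varsigma,\beta_1,\beta_2,\epsilon$ fixed as $d\to\infty$, and constants may depend on them.

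An auxiliary loss is *admissible* if $\partial_pz$ is measurable and bounded in absolute value by a fixed polynomial in $|p|$ and $|y|$. The loss may depend on $d$, but the polynomial may not.

Let $\mathrm{He}_j$ be the monic Hermite polynomials, let $b\sim N(0,1)$, and put $\hat\sigma_j=\mathbb E[\sigma(b)\mathrm{He}_j(b)]/\sqrt{j!}$. The information exponent [3] and the generative exponent [5] are

$$
k=\min\{j\ge1:\hat\sigma_j\ne0\},\qquad k_*=\min\{j\ge1:\mathbb E[\mathrm{He}_j(b)\mid\sigma(b)]\not\equiv0\}.
$$

Progress is measured by the overlap $\mu_t=\langle w_t,w_*\rangle$, since

$$
f(w_t)-f(w_*)=\sum_{j\ge1}\hat\sigma_j^2(1-\mu_t^j)\le(1-\mu_t)\,\mathbb E[\sigma'(b)^2]. \tag{2}
$$

When $k\ge2$, the initial point is already nearly stationary. A bound on the gradient norm therefore says nothing about learning in this problem.

### 3.3 Auxiliary Loss and Theorems

Theorem 3.1 suggests adding to $\ell$ a term whose expectation increases with the overlap. We use

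$$
z_\eta(p,y)=\tfrac12(p-y)^2+\eta\,e^{-(p-y)^2/2}. \tag{3}
$$

This loss does not depend on the link. The Gaussian kernel has a strictly positive Fourier transform, so it detects every transformation of the label, always with a favorable sign. Put $\bar k=\max\{k_*,2\}$.

**Theorem 3.2.** *In the setting of §3.2, fix $\eta\in(0,\beta_1)$ and $\delta\in(0,1/2]$. There is a constant $C$ such that the following holds with $K=(\log d)^C$. Run Algorithm 1 with $z=z_\eta$ and*

$$
K\le B\le d/K,\qquad \sqrt{1-\beta_2}\;\alpha\le\alpha_t\le\alpha,\qquad \alpha=\frac{\sqrt B}{K\,d^{\bar k/2}} .
$$

*If $k_*\ge2$, condition on $\mu_1>0$, an event of probability $1/2$. Then, with probability $1-o(1)$, one has $\mu_t\ge1-\delta$ for some*

$$
t\le K^2\,d^{\bar k-1}/B .
$$

The permitted step sizes include the bias-corrected schedule of [21]. The next theorem puts no restriction on the size of the steps.

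**Theorem 3.3.** *In the setting of §3.2, let $z$ be admissible, let $B\ge\log^2d$, and let $\{\alpha_t\}$ be any deterministic positive sequence. Let $n_z$ be given by any applicable case of*

$$
n_z=\begin{cases}
d^{k_*-1}/B&\text{(i) for every }z,\\[2pt]
\min\{d^{k-1}/B,\ B\,d^{k_*-1}\}&\text{(ii) if }\partial_pz\text{ is affine in }y,\\[2pt]
d^{k-1}/B&\text{(iii) if }\partial_pz\text{ does not depend on }y.
\end{cases}
$$

*There is a constant $C$, independent of $B$ and $\{\alpha_t\}$, such that with $K=(\log d)^C$ and probability $1-o(1)$, the iterates of Algorithm 1 satisfy*

$$
|\mu_t|\le K/\sqrt d\qquad\text{for all }t\le n_z/K .
$$

Case (ii) contains Adam. Case (iii) contains Hessian imitation and SGD with momentum. The term $Bd^{k_*-1}$ in case (ii) accounts for the non-Gaussian part of a minibatch gradient, which weakens as $B$ grows. The proofs are in Appendices B–D.

## 4 Comparison of the Methods

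We first record that no method can succeed with $N=o(d)$ samples. Let $P$ project onto the span of the inputs. The inputs, the noise, $w_1$, and $Pw_*$ determine all iterates. Given these, $(I-P)w_*$ has a uniformly random direction in a space of dimension at least $d/2$. Since $\mathbb E\|Pw_*\|^2=N/d$, with probability $1-o(1)$,

$$
\max_t|\mu_t|\le\|Pw_*\|+O(\log d/\sqrt d)=o(1). \tag{4}
$$

By (4) and Theorem 3.3(i), the iteration count in Theorem 3.2 is optimal up to logarithmic factors over all admissible auxiliary losses and deterministic schedules.

We also use the following fact from [5, §2]: a nonconstant polynomial link has $k_*=2$ if it is even, and $k_*=1$ otherwise.

**Corollary 4.1.** *In the setting of §3.2, fix $\eta\in(0,\beta_1)$ and $\delta\in(0,1/2]$. Each statement below holds with probability $1-o(1)$.*

*(a) For every nonconstant polynomial link, Algorithm 1 with $z_\eta$, a suitable $B\le d$, and a suitable constant step size reaches excess risk at most $\delta\,\mathbb E[\sigma'(b)^2]$ within $\mathrm{polylog}(d)$ iterations.*

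*(b) Let $\sigma=\mathrm{He}_k$ with $k\ge4$ even. Run Adam, Hessian imitation, or SGD with momentum, in the form of Algorithm 1, with any $1\le B\le d^{k-2}$ and any deterministic schedule. The excess risk remains $(1-o(1))\operatorname{Var}\sigma(b)$ for $d/\mathrm{polylog}(d)$ iterations.*

*Proof.* For (a), take $B=\lfloor d/K\rfloor$ in Theorem 3.2 and use (2). If the link is even, $w_*$ and $-w_*$ generate the same data, so the theorem applies to whichever has positive initial overlap. For (b), use (4) when $B<\log^2d$. Otherwise, Theorem 3.3(ii) applies with $n_z\ge d$. Then use (2). ∎

For the links in part (b), at the common batch size $B=\lfloor d/K\rfloor$, the bounds are as follows, up to logarithmic factors.

| Method | Auxiliary loss | Iterations |
|---|---|---|
| SGD with momentum | $0$ | at least $d^{k-2}$ |
| Hessian imitation | $p$ | at least $d^{k-2}$ |
| Adam | $\ell$ | at least $d^2$ |
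| Proposed | $z_\eta$ | $O(1)$ |

## 5 Conclusion

For minibatch single-index regression with a known link, the conjecture of [21] holds: a suitable auxiliary loss can make the method far faster than Adam. The gain comes from correlation between the two gradients, and imitation of the Hessian does not provide it.

The results are asymptotic, and we report no experiments. The coefficient $\theta$ is small when $\beta_2$ is close to one, so the dimension at which the separation becomes visible may be large. The lower bounds concern the iterates of Algorithm 1. They do not cover averaged iterates, data-dependent step sizes, or reused samples. Unknown links and multi-index models are not treated here.

## Appendix A. Loss Function Derivation

In the appendices, $c$ and $C$ denote positive constants that may change from line to line.

*Proof of Theorem 3.1.* The gradient is $\sum_j\mathbb E[\nabla_{Y_j}\Phi]$ under the centered law. Its first component is $\omega=(\sum_j\beta_1^j)\,\mathbb E[V^{-1/2}]$. Its second is

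$$
-\sum_{j,j'}\beta_1^{j'}\beta_2^j\,\mathbb E[g_{j'}\tilde g_jV^{-3/2}].
$$

Conditioning on $\tilde g_0,\dots,\tilde g_J$ replaces $g_{j'}$ by $\lambda\tilde g_{j'}$. The terms with $j'\ne j$ then vanish by symmetry. The second component is therefore $-\omega\theta\lambda$, where

$$
0<\omega\theta:=\sum_j(\beta_1\beta_2)^j\,\mathbb E[\tilde g_j^2V^{-3/2}]\le\mathbb E[(V-\epsilon)V^{-3/2}]<\mathbb E[V^{-1/2}].\qquad∎
$$

Let $(a,b)$ be standard Gaussians with correlation $\mu$, and let $y=\sigma(b)+\zeta$. For any admissible $z$, define

$$
r=\sigma'(a)(y-\sigma(a)),\qquad \tilde r=-\sigma'(a)\,\partial_pz(\sigma(a),y),\qquad R=(r,\tilde r)^T,
$$

$$
\Sigma_\mu=\mathbb E[RR^T],\qquad \Gamma(\mu)=\frac{\mathbb E[R\,(b-\mu a)]}{1-\mu^2}.
$$

For $|\mu|\le1-\delta$, the density of $(a,b)$ is bounded below on compact sets. Since $\sigma$ is nonconstant, it follows that, uniformly in this range,

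$$
\mathbb P(r^2\ge c)\ge c. \tag{5}
$$

The next lemma shows that $z_\eta$ produces a drift of the correct sign and order.

**Lemma A.1.** *Let $z=z_\eta$ with $0<\eta<\beta_1$, and put $\Lambda(\mu)=\langle D(\Sigma_\mu),\Gamma(\mu)\rangle$. Set $\delta_0=0$ if $k_*\ge2$, and let $\delta_0>0$ be a sufficiently small constant if $k_*=1$. For all large $J$ and all $\mu\in[-\delta_0,1-\delta]$, with $\chi=\mu+\delta_0$,*

$$
c\chi^{k_*-1}\le\Lambda(\mu)\le C\chi^{k_*-1},\qquad \|\Gamma(\mu)\|\le C\chi^{k_*-1}.
$$

*The constants do not depend on $J$.*

*Proof.* Write $s=y-\sigma(a)$, so that $\tilde r=r(1-\eta e^{-s^2/2})$. The last factor lies in $[1-\eta,1]$, so $1\le\lambda\le1/(1-\eta)$. Because $\eta<\beta_1$, Theorem 3.1 gives $\theta\lambda<1$ for large $J$.

By (5), $c\le\mathbb E\tilde r^2\le C$. Hence $\mathbb EV\le C$, and the formulas above give $\omega\le C$ and $\omega\theta\ge\mathbb E[\tilde g_0^2V^{-3/2}]\ge c$.

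Gaussian integration by parts in $b$, given $a$, yields $\Gamma=(\Gamma_1,\Gamma_1-\eta\Gamma_0)$, where

$$
\Gamma_1=\mathbb E[\sigma'(a)\sigma'(b)],\qquad \Gamma_0=\mathbb E[\sigma'(a)\sigma'(b)(1-s^2)e^{-s^2/2}].
$$

Consequently,

$$
\Lambda=\omega(1-\theta\lambda)\,\Gamma_1+\omega\theta\lambda\eta\,\Gamma_0. \tag{6}
$$

Mehler's formula gives $\Gamma_1=\sum_{j\ge k}j\hat\sigma_j^2\mu^{j-1}$. For $\Gamma_0$, use $(1-s^2)e^{-s^2/2}=\mathbb E[G^2e^{\mathrm iGs}]$ with $G\sim N(0,1)$. Average over $\zeta$, apply Mehler's formula to the derivative of $e^{\mathrm iG\sigma}$, and integrate by parts. The result is

$$
\Gamma_0(\mu)=\sum_{j\ge1}\frac{\mu^{j-1}}{(j-1)!}\,\mathbb E_G\Big[e^{-\varsigma^2G^2/2}\,\big|\mathbb E_b[e^{\mathrm iG\sigma(b)}\mathrm{He}_j(b)]\big|^2\Big].
$$

Both series have nonnegative coefficients with sum at most $\mathbb E[\sigma'(b)^2]$. By uniqueness of the Fourier transform, the $j$th coefficient of $\Gamma_0$ vanishes exactly when $\mathbb E[\mathrm{He}_j(b)\mid\sigma(b)]\equiv0$. Its first positive coefficient therefore has $j=k_*$.

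With (6), this proves the lemma for $\mu\ge0$. If $k_*=1$, then $\Gamma_0\ge c$ and $\Gamma_1\ge-C|\mu|$ near zero, which covers $\mu\in[-\delta_0,0]$. ∎

## Appendix B. Preliminary Lemmas

Set $J=\lceil\log^2d\rceil$. Throughout, $B\ge\log^2d$, and both $B$ and the horizon $n$ are at most polynomial in $d$. We condition on $w_*$ and $w_1$, and assume that $\|w_*\|_\infty$, $\|w_1\|_\infty$, and $|\mu_1|$ are at most $\log d/\sqrt d$. This has probability $1-o(1)$. Let $\mathcal F_t$ contain the information available before batch $t$ is drawn.

We write $A\lesssim A'$, or $A=\tilde O(A')$, if

$$
|A|\le(\log d)^{C}A'+d^{-\omega(1)}
$$

with probability $1-d^{-\omega(1)}$, where $d^{-\omega(1)}$ denotes a quantity smaller than every power of $d$. Such bounds hold simultaneously over polynomially many indices. The hidden exponent never depends on the exponents in $K$ and $M$, which are chosen last.

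The variables whose conditional expectations we take have polynomially bounded moments. By the Cauchy–Schwarz and Markov inequalities, $A\lesssim A'$ then implies $\mathbb E[A\mid\mathcal G]\lesssim A'$ whenever $A'$ is $\mathcal G$-measurable.

### B.1 A Fixed Iterate

Fix a unit vector $w$ and a coordinate $i$. Put $a=\langle w,x\rangle$, $b=\langle w_*,x\rangle$, and $X=x_i-aw_i$. These variables are jointly Gaussian with $\mathbb E[aX]=0$. Their law is determined by

$$
\vartheta_i(w)=(\mu,\kappa,\tau),\qquad \mu=\mathbb E[ab],\quad \kappa=\mathbb E[bX]=w_{*,i}-\mu w_i,\quad \tau=\mathbb E[X^2]=1-w_i^2 .
$$

Their covariance is uniformly positive definite on the box

$$
\Theta=\{|\mu|\le1-\delta,\ \kappa^2\le\delta/4,\ 1/2\le\tau\le1\}.
$$

Write $\rho=|\mu|+|\kappa|$. Coordinate $i$ of $-(g,\tilde g)$ is $Y=B^{-1/2}\sum_lR_lX_l$. Since $\mathbb E[X\mid a,b]=\kappa(b-\mu a)/(1-\mu^2)$, its mean is

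$$
\bar Y(\vartheta)=\sqrt B\,\kappa\,\Gamma(\mu).
$$

**Lemma B.1.** *Let $Q(a,y,X)$ be measurable, with $|Q|\le A(1+|a|+|y|+|X|)^C$.*

*(a) The map $\vartheta\mapsto\mathbb E_\vartheta Q$ is smooth on $\Theta$, with derivatives of each fixed order of size $O(A)$.*

*(b) If $Q$ is odd in $X$, then $|\mathbb E_\vartheta Q|\le CA|\kappa|\rho^{k_*-1}$. If $Q$ is also affine in $y$, then $k_*$ can be replaced by $k$.*

*Proof.* Part (a) follows by differentiating the Gaussian density $\varphi$ of $(a,b,X)$.

This density satisfies $\partial_\mu\varphi=\partial_a\partial_b\varphi$ and $\partial_\kappa\varphi=\partial_X\partial_b\varphi$. At $\mu=\kappa=0$ the three variables are independent. A derivative of total order $j$ in $(\mu,\kappa)$ at that point therefore has the form $\mathbb E[Q\,\mathrm{He}_j(b)\,H(a,X)]$ for a polynomial $H$. It vanishes for $1\le j<k_*$, because $\mathbb E[\mathrm{He}_j(b)\mid y]=0$. If $Q$ is affine in $y$, it vanishes for $1\le j<k$.

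Taylor's theorem gives $|\partial_\kappa\mathbb E_\vartheta Q|\le CA\rho^{k_*-1}$, or $CA\rho^{k-1}$ in the affine case. Integrate from $\kappa=0$, where $\mathbb E_\vartheta Q=0$ by oddness. ∎

Taking $Q=RX$ shows that $\Gamma$ is smooth and $\Gamma(\mu)=O(|\mu|^{k_*-1})$. If $\partial_pz$ is affine in $y$, then $\Gamma(\mu)=O(|\mu|^{k-1})$.

Let $F(\vartheta)=\mathbb E\Phi(Y_0,\dots,Y_J)$ for independent batches with parameter $\vartheta$. The partial derivatives of $\Phi$ of order at most four are bounded by $C(1+\sum_j|g_j|)$.

**Lemma B.2.** *If $\vartheta\in\Theta$ and $\|\bar Y(\vartheta)\|\le1$, then*

$$
F(\vartheta)=\langle\hat D,\bar Y(\vartheta)\rangle+\tilde O\big(B^{-1/2}|\kappa|\rho^{k_*-1}\big)
$$

*for a vector $\hat D=\tilde O(1)$. If $\partial_pz$ does not depend on $y$, then $k_*$ can be replaced by $k$. If $z=z_\eta$, then*

$$
\hat D=D(\Sigma_\mu)+\tilde O\big(B^{-1/2}+\|\bar Y(\vartheta)\|+|\kappa|+1-\tau\big).
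$$

*Proof.* Since $\Phi$ is odd, $2F=\mathbb E\Phi(Y_0,\dots,Y_J)-\mathbb E\Phi(-Y_0,\dots,-Y_J)$. Reverse the signs of the $(J+1)B$ summands one at a time.

Consider a summand in batch $j$. Let $W$ collect the other summands with their current signs, and let $\iota_j$ denote insertion into argument $j$. This reversal contributes the expectation of

$$
\Phi\Big(W+\frac{\iota_jRX}{\sqrt B}\Big)-\Phi\Big(W-\frac{\iota_jRX}{\sqrt B}\Big)=\frac2{\sqrt B}\langle\nabla_{Y_j}\Phi(W),RX\rangle+Q_W(a,y,X).
$$

The second-order terms cancel. The remainder $Q_W$ is odd in $X$ and satisfies the hypothesis of Lemma B.1 with $A=CB^{-3/2}(1+\|W\|_1)$. It is affine in $y$ when $\tilde r$ does not depend on $y$, because $\Phi$ is linear in its numerator.

The vector $W$ is independent of the reversed summand, and its entries have bounded moments. Summing gives the first two claims, with $\hat D=B^{-1}\sum\mathbb E[\nabla_{Y_j}\Phi(W)]$, the sum running over all reversals.

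For the last claim, replace the summands of each $W$ one at a time by independent $N(0,\Sigma_\mu/B)$ vectors. First moments differ by $\|\bar Y\|/B$. Second moments differ by $O((|\kappa|+1-\tau)/B)$, by Lemma B.1(a). Each third-order remainder is $\tilde O(B^{-3/2})$, and restoring the omitted summand costs $\tilde O(B^{-1/2})$. Summing these errors gives the claim. ∎

### B.2 A Moving Iterate

Call a set $\mathcal R\ni w_1$ of unit vectors *tame* if $\vartheta_i(w)\in\Theta$ and $\|\bar Y(\vartheta_i(w))\|\le1$ for all $w\in\mathcal R$ and all $i$. Fix such a set, and let $T$ be the first index with $w_T\notin\mathcal R$.

From time $T$ on, we hold the iterate at $w_{T-1}$ while continuing to draw batches and compute $u_t$. The lemmas below refer to this stopped process. In a recursion for the step from $T-1$ to $T$, the new point is the true $w_T$. For $s\le0$, set $w_s=w_1$ and $\mathcal F_s=\mathcal F_1$, and set gradients and step sizes to zero. Write $Y_{t,i}=-(g_{t,i},\tilde g_{t,i})^T$ and $\vartheta_{t,i}=\vartheta_i(w_t)$.

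**Lemma B.3.** *Let $\nu_t=1+\sqrt B\max_{t-J\le s\le t}\|\Gamma(\mu_s)\|$.*

*(a) One has $\|u_t\|_\infty\lesssim1$, and $u_{t,i}$ equals $\Phi(Y_{t,i},\dots,Y_{t-J,i})$ up to $d^{-\omega(1)}$.*

*(b) If $e$ is $\mathcal F_{t-J}$-measurable and $\|e\|\le1$, then $\langle u_t,e\rangle\lesssim\nu_t$.*

*(c) If $\nu_t\le2$ for all $t$, there is $L=(\log d)^C$ such that, with probability $1-d^{-\omega(1)}$,*

$$
\|u_t\|^2\ge d/L,\qquad \langle u_t,u_s\rangle\ge-L\sqrt d\quad(t-J\le s<t).
$$

*Proof.* Given $\mathcal F_t$, the vector $Y_{t,i}$ is a normalized sum of independent terms, with mean of norm at most one. Truncation and Hoeffding's inequality [8] give $Y_{t,i}\lesssim1$. Part (a) follows because $\beta_2^J=d^{-\omega(1)}$.

Let $P_t$ project onto the span of $w_t$ and $w_*$. Given $\mathcal F_t$, the vectors $R_l$ are independent of the vectors $(I-P_t)x_l$. After enlarging the probability space and filtration, the $2\times d$ matrix $Y_t$ with columns $Y_{t,i}$ can thus be written as

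$$
Y_t=Y_tP_t+A_tG_t(I-P_t),\qquad A_t=\Big(\frac1B\sum_lR_lR_l^T\Big)^{1/2}.
$$

Here $G_t$ is a standard Gaussian matrix, independent of $\mathcal F_t$ and measurable with respect to $\mathcal F_{t+1}$.

We have $\|A_t\|\lesssim1$, $\|G_tP_t\|\lesssim1$, and $Y_tw_t=0$. The product of $Y_t$ with $(w_*-\mu_tw_t)/\sqrt{1-\mu_t^2}$ is a normalized sum with mean $\sqrt{B(1-\mu_t^2)}\,\Gamma(\mu_t)$. Hence $\|Y_t-A_tG_t\|_F\lesssim1+\sqrt B\|\Gamma(\mu_t)\|$. Define $U_t$ by using $A_sG_s$ in place of $Y_s$ in (1). The derivative bound on $\Phi$ gives

$$
\|u_t-U_t\|\lesssim\nu_t. \tag{7}
$$

Suppose first that the matrices $A_s$ are deterministic and of polylogarithmic norm. The coordinates of $U_t$ are then independent, symmetric, and sub-Gaussian with polylogarithmic parameter. They are also independent of $\mathcal F_{t-J}$. Hoeffding's and Bernstein's inequalities give

$$
\langle U_t,e\rangle=\tilde O(1),\qquad \langle U_t,U_s\rangle=d\,\mathbb E[U_{t,1}U_{s,1}]+\tilde O(\sqrt d),
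$$

with failure probability at most $\exp(-\log^4d)$.

Expand the numerators in $\mathbb E[U_{t,1}U_{s,1}]$. Terms involving two different batches vanish on reversing the sign of one batch, and the other terms are nonnegative. The expectation is therefore nonnegative. For $s=t$, it is at least $1/\mathrm{polylog}(d)$ whenever $(A_tA_t^T)_{11}\ge c$.

Now take a union bound over a $d^{-2}$-net for $(A_{t-2J},\dots,A_t)$, which has $\exp(O(\log^3d))$ points. By Lipschitz continuity, the resulting bounds extend to the random matrices $A_s$. Finally, (5) and $B\ge\log^2d$ give $(A_tA_t^T)_{11}\ge c$ with probability $1-d^{-\omega(1)}$. Together with (7), this proves (b) and (c). ∎

**Lemma B.4.** *Let $t>J$, and let $\Delta$ be $\mathcal F_{t-J}$-measurable. Suppose that, for $t-J\le s\le t$,*

$$
\|\vartheta_{s,i}-\vartheta_{t-J,i}\|+\|\bar Y(\vartheta_{s,i})-\bar Y(\vartheta_{t-J,i})\|\lesssim\Delta .
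$$

*Then $\mathbb E[u_{t,i}\mid\mathcal F_{t-J}]=F(\vartheta_{t-J,i})+\tilde O(\Delta)$.*

*Proof.* Replace the summands of $Y_{t,i},\dots,Y_{t-J,i}$ one at a time, latest batch first, by fresh summands with parameter $\vartheta'=\vartheta_{t-J,i}$. When replacing a summand of batch $s$, condition on $\mathcal F_s$ and the other summands present. The later batches have already been replaced, so this summand has conditional law given by $\vartheta=\vartheta_{s,i}$.

Expand $\Phi$ to first order in the summand. The constant term cancels, and the linear term changes by $\tilde O(\|\bar Y(\vartheta)-\bar Y(\vartheta')\|/B)$. The remainder satisfies Lemma B.1 with $A=\tilde O(1/B)$, so its expectation changes by $\tilde O(\|\vartheta-\vartheta'\|/B)$. There are $(J+1)B$ replacements. ∎

**Lemma B.5.** *Let $Z_t$ be $\mathcal F_{t+1}$-measurable with polynomially bounded moments. Suppose $Z_t\lesssim\psi_t$, where $\psi_t$ is $\mathcal F_{t-J}$-measurable. For any deterministic $A\in[1,d]$, simultaneously over intervals $I\subseteq[n]$,*

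$$
\sum_{t\in I}\big(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-J}]\big)\lesssim A\sum_{t\in I}\psi_t^2+\frac1A .
$$

*Proof.* Truncate $Z_t$ at its stated bound, which changes the sum negligibly. Within each residue class modulo $J+1$, the terms are martingale differences with predictable ranges. Apply Hoeffding's lemma with parameters $\pm A$, then Markov's inequality at level $\exp(\log^2d)$. Sum over the classes. ∎

Both remaining proofs use the following notation, for a fixed unit vector $e$:

$$
N_t=\|w_t+\alpha_tu_t\|,\quad h_t=1-\frac1{N_t},\quad q_t=\langle u_t,w_{t-J}\rangle,\quad \pi_t=e-\langle w_{t-J},e\rangle w_{t-J}.
$$

For $t<T$, the update reads

$$
\langle w_{t+1}-w_t,e\rangle=-h_t\langle w_t,e\rangle+\frac{\alpha_t}{N_t}\langle u_t,e\rangle. \tag{8}
$$

## Appendix C. Proof of Theorem 3.2

Let $n=\lfloor K^2d^{\bar k-1}/B\rfloor$ and $\chi_t=\mu_t+\delta_0$, with $\delta_0$ from Lemma A.1. With probability $1-o(1)$, one has $\chi_1\ge1/(\sqrt d\log d)$, and $\chi_1\ge\delta_0/2$ if $k_*=1$. Let $\mathcal R$ consist of the unit vectors with

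$$
\|w\|_\infty\le\log^2d/\sqrt d,\qquad \chi\ge\chi_1/2,\qquad \mu\le1-\delta .
$$

On $\mathcal R$, one has $|\kappa|\lesssim d^{-1/2}\lesssim\chi$, $|\mu|\le C\chi$, and $\|\bar Y\|\lesssim K^{-1/2}$. Thus $\mathcal R$ is tame once the exponent in $K$ is large. We show that the iterates leave $\mathcal R$ by time $n$, and that they do so through the last constraint.

Define $\gamma_t=\alpha\sqrt B\,\chi_{t-J}^{k_*-2}$ and $\psi_t=\alpha\sqrt d+\gamma_t$. The choice of $\alpha$ gives

$$
c\,\alpha\sqrt B\,(\sqrt d\log d)^{2-\bar k}\le\gamma_t\le C/K,\qquad \psi_t^2\lesssim\gamma_t/K. \tag{9}
$$

**Slow variation.** Lemma B.3(a) and (8) give

$$
h_t\lesssim\alpha\sqrt d,\qquad \|w_s-w_{t-J}\|_\infty\lesssim\alpha\quad(t-J\le s\le t),\qquad h_t=\alpha_tq_t+\tilde O(\alpha^2d). \tag{10}
$$

Suppose that $\chi$ varies by at most a factor of two on $[t-J,t]$. Lemma A.1 then gives $\alpha\nu_t\lesssim\chi_{t-J}\psi_t$. By Lemma B.3(b) and (8),

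$$
|\chi_{t+1}-\chi_t|\lesssim\chi_t\psi_t\lesssim\chi_t/K. \tag{11}
$$

By induction, the supposition holds for every $t$. In particular, $\gamma_t$ and $\psi_t$ vary by at most a constant factor over $J$ consecutive steps.

**Increments.** Define $Z_t=\alpha_t\langle u_t,\pi_t\rangle/\chi_{t-J}$ using $e=w_*$. Define $Z_{t,i}=\sqrt d\,\alpha_t\langle u_t,\pi_t\rangle$ using the coordinate vector $e=e_i$, for which $\|\pi_t\|_1\lesssim1$. By Lemma B.3, both variables are $\tilde O(\psi_t)$. Substituting (10) and (11) into (8), we obtain, for $t<T$,

$$
\log\frac{\chi_{t+1}}{\chi_t}=Z_t+\tilde O(\psi_t^2),\qquad \sqrt d\,(w_{t+1,i}-w_{t,i})=Z_{t,i}+\tilde O(\psi_t^2). \tag{12}
$$

**Drift.** Let $t>J$, and evaluate $\mu$, $\chi$, and $\kappa_i$ at time $t-J$. Over $[t-J,t]$, the overlap changes by $\tilde O(\chi\psi_t)$, while $\kappa_i$ and $\tau_i$ change by $\tilde O(\alpha)$. Thus $\bar Y$ changes by

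$$
\tilde O\big(\alpha\sqrt B\,\chi^{k_*-1}+\sqrt{B/d}\;\chi\psi_t\big)=\tilde O(\chi\psi_t).
$$

Apply Lemma B.4 with $\Delta=\chi\psi_t$, and then Lemma B.2. Since $K\le B\le d/K$ and $\rho\lesssim\chi$,

$$
\mathbb E[u_{t,i}\mid\mathcal F_{t-J}]=\sqrt B\,\Lambda(\mu)\,\kappa_i+\tilde O\big(K^{-1/2}\sqrt{B/d}\;\chi^{k_*-1}+\chi\psi_t\big).
$$

The vector $(\kappa_i)_i=w_*-\mu w_{t-J}$ is orthogonal to $w_{t-J}$ and has squared norm $1-\mu^2\ge\delta$. Lemma A.1 and (9) therefore yield

$$
\begin{aligned}
\mathbb E[Z_t\mid\mathcal F_{t-J}]&\ge c\gamma_t-\tilde O(K^{-1/2}\gamma_t),\\
\big|\mathbb E[Z_{t,i}\mid\mathcal F_{t-J}]\big|&\le C\gamma_t\chi_t\sqrt d\,\big(|w_{*,i}|+|w_{t-J,i}|\big)+\tilde O(K^{-1/2}\gamma_t).
\end{aligned}
$$

**Summation.** Sum (12) and apply Lemma B.5 with $A=\sqrt K$. The first $J$ steps contribute $\tilde O(1/K)$. If the exponent in $K$ is large, then for all $s\le t\le\min\{T,n\}$,

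$$
\log\frac{\chi_t}{\chi_s}\ge c\sum_{l=s}^{t-1}\gamma_l-o(1), \tag{13}
$$

$$
|w_{t,i}|\le|w_{1,i}|+C\sum_{l<t}\gamma_l\chi_l\big(|w_{*,i}|+|w_{l-J,i}|\big)+o(d^{-1/2})\Big(1+\sum_{l<t}\gamma_l\Big). \tag{14}
$$

Taking $s=1$ in (13) gives $\chi_t>\chi_1/2$ and $\sum_{l<t}\gamma_l\le C\log d$. For general $s$, (13) gives $\chi_s\le C\exp(-c\sum_{l=s}^{t-1}\gamma_l)$, and hence $\sum_{s<t}\gamma_s\chi_s\le C$. Grönwall's inequality, applied to the running maximum in (14), now gives $\|w_t\|_\infty\le C\log d/\sqrt d$. So neither of the first two constraints of $\mathcal R$ is violated.

By (9) and $\sum_{l<t}\gamma_l\le C\log d$,

$$
\min\{T,n\}-1\le CK(\log d)^{\bar k-1}d^{\bar k-1}/B<n-1 .
$$

Therefore $T<n$ and $\mu_T>1-\delta$. ∎

## Appendix D. Proof of Theorem 3.3

Let $(k_1,k_2)$ equal $(k_*,k_*)$, $(k,k_*)$, and $(k,k)$ in cases (i), (ii), and (iii), respectively. In each case,

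$$
n_z=\min\{d^{k_1-1}/B,\ Bd^{k_2-1}\}.
$$

Let $M$ be a large power of $\log d$, and set $K=M^{2k+2}$ and $n=\lfloor n_z/K\rfloor$. We may assume $n\ge1$. Then $B\le d^{k_1-1}/K$, and in particular $k_1\ge2$.

Let $\mathcal E=\{\pm w_*,\pm e_1,\dots,\pm e_d\}$. Let $\mathcal R$ consist of the unit vectors with $\langle w,e\rangle\le M/\sqrt d$ for all $e\in\mathcal E$. It suffices to show that $T>n$.

On $\mathcal R$, one has $\rho\le2M/\sqrt d$, so $\sqrt B\rho^{k_1-1}=o(1)$. Recall that $\Gamma$ is smooth and $\Gamma(\mu)=O(|\mu|^{k_1-1})$. It follows that $\mathcal R$ is tame with $\delta=1/2$, that $\nu_t\le2$, and that $\bar Y$ is $1$-Lipschitz on $\{\rho\le2M/\sqrt d\}$. Lemma B.2 gives

$$
\sqrt d\,|F(\vartheta_{t,i})|\lesssim\sqrt d\,\big(\sqrt B\rho^{k_1}+\rho^{k_2}/\sqrt B\big)\le n^{-1/2}. \tag{15}
$$

To treat all step sizes together, define

$$
\varepsilon_t=\min\{1,\alpha_t\sqrt d\},\qquad \hat\varepsilon_t=\max_{t-J\le s\le t}\varepsilon_s,\qquad \bar\varepsilon_t=\max_{t-2J\le s\le t}\varepsilon_s .
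$$

**Renormalization contracts.** With $L$ from Lemma B.3(c), we claim that, for $t<T$,

$$
\langle u_t,w_t\rangle\ge q_t-\tilde O(\hat\varepsilon_t),\qquad N_t^2\ge1-\tilde O(1/d)+\frac{\alpha_t^2d}{2L}. \tag{16}
$$

Suppose this holds before time $t$. Then every product of at most $J$ earlier factors $N_s^{-1}$ is at most two. Unrolling the recursion gives

$$
w_t=c'w_{t-J}+\sum_{s=t-J}^{t-1}c_su_s,\qquad c'>0,\quad 0\le c_s\lesssim\varepsilon_s/\sqrt d .
$$

Taking norms shows that $|c'-1|\lesssim\hat\varepsilon_t$. Since $q_t\lesssim1$, Lemma B.3(c) gives the first inequality in (16). It then gives $N_t^2\ge1-\tilde O(\alpha_t)+\alpha_t^2d/L$, and the second inequality follows from the arithmetic–geometric mean inequality. The hidden factors do not grow along the induction, because the products enter only through the bound two.

The same representation gives $|\langle u_t,w_t\rangle|\lesssim1+\hat\varepsilon_t\sqrt d$. We deduce

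$$
h_t\lesssim\frac{\varepsilon_t}{\sqrt d}+\hat\varepsilon_t^2,\qquad
\frac{\sqrt d\,\alpha_t}{N_t}=\varepsilon_t+\tilde O(\varepsilon_t^2),\qquad
h_t\ge\frac{\varepsilon_tq_t}{\sqrt d}+\frac{\varepsilon_t^2}{8L}-\tilde O\Big(\frac{\hat\varepsilon_t^2}{\sqrt d}\Big). \tag{17}
$$

If $\varepsilon_t=1$, all three bounds follow from the second inequality in (16). If $\varepsilon_t<1$, the first follows by expanding $N_t^2$, and the second from $|N_t-1|\le\alpha_t\|u_t\|$. For the third, use $N_t^2\ge1+x$ with

$$
x=2\alpha_t\big(q_t-\tilde O(\hat\varepsilon_t)\big)+\varepsilon_t^2/L,
$$

together with $1-(1+x)^{-1/2}\ge x/2-x^2$ for $|x|\le1/2$.

**Increments.** Fix $e\in\mathcal E$ and put $\xi_t=\sqrt d\,\langle w_t,e\rangle$. By (8) and (17),

$$
|\xi_s-\xi_{t-J}|\lesssim\bar\varepsilon_t+M\bar\varepsilon_t^2\qquad(t-J\le s\le t). \tag{18}
$$

If $t<T$ and $\xi_t\ge M/2$, then (8), (17), (18), and $M\le\sqrt d$ give

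$$
\xi_{t+1}-\xi_t\le\varepsilon_t\langle u_t,\pi_t\rangle-\frac{M\varepsilon_t^2}{16L}+\tilde O(\bar\varepsilon_t^2). \tag{19}
$$

Since (18) holds for every $e\in\mathcal E$, Lemma B.4 applies with $\Delta=(\bar\varepsilon_t+M\bar\varepsilon_t^2)/\sqrt d$. Combine it with (15), with $\|\pi_t\|_1\le\sqrt d$, and with the bound $\langle u_t,\pi_t\rangle\lesssim1$ from Lemma B.3(b). For $t>J$, this gives

$$
\mathbb E[\langle u_t,\pi_t\rangle\mid\mathcal F_{t-J}]\lesssim n^{-1/2}+\min\{1,\ \bar\varepsilon_t+M\bar\varepsilon_t^2\}\lesssim n^{-1/2}+\sqrt M\,\bar\varepsilon_t. \tag{20}
$$

**No exit.** Suppose that $T\le n$. Choose $e\in\mathcal E$ with $\xi_T>M$, and let $t_1$ be the smallest index such that $\xi_t\ge M/2$ throughout $[t_1,T]$. Then $t_1>1$. By (8), (16), and (17), $\xi_{t_1}\le M/2+\tilde O(1)$.

Put $S=\sum_{t=t_1}^{T-1}\varepsilon_t^2$. Over the same interval,

$$
\sum\bar\varepsilon_t^2\lesssim S+1,\qquad \sum\varepsilon_tn^{-1/2}\le\sqrt S .
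$$

Sum (19), using (20) and Lemma B.5 with $A=1$. The indices $t\le J$ contribute $\tilde O(1)$. We obtain

$$
\frac M2-\tilde O(1)\le\xi_T-\xi_{t_1}\le\tilde O(\sqrt M)\,(S+1)-\frac{MS}{16L}.
$$

Neither $L$ nor the hidden factors depend on $M$. If $M$ is a sufficiently large power of $\log d$, the coefficient of $S$ is negative and the remaining term on the right is smaller than $M/4$. This is a contradiction. Hence $T>n$ with probability $1-o(1)$, and $|\mu_t|\le M/\sqrt d\le K/\sqrt d$ for all $t\le n$. ∎
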